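\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theo}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{lemm}{Lemma}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}\,}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\bF}{\bar F}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{{\rm Var}}
\newcommand{\ind}{{\bf 1}}
\newcommand{\jx}{\langle x\rangle}
\newcommand{\qed}{\hfill$\Box$\par\medskip}

\begin{document}

\title{\bf Marcinkiewicz--Zygmund laws for nearest neighbor distances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $S_{n,\alpha}$ be the sum of the $\alpha$th powers of the rescaled
nearest neighbor distances among $n$ independent copies of an arbitrary
random vector $X$ in $\R^d$. For $0<p<2$ and $0<\alpha<d/p$, we show that
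the centered sum is almost surely $o(n^{1/p})$ if and only if
$\E|X|^{p\alpha d/(d-p\alpha)}<\infty$. We also characterize convergence
in probability, convergence in $L^q$, and the Baum--Katz rates. For every
$\alpha>0$ and general norming sequences, we give a necessary and
sufficient condition for the weak and $L^q$ laws. The necessity proofs
rest on a lower bound for the fluctuations that holds uniformly over all
distributions.
\end{abstract}

\section{Introduction}

Sums of powers of nearest neighbor distances serve as test statistics
\cite{BB} and as estimators of R\'enyi and Tsallis entropies \cite{LPS}.
They are applied to heavy-tailed models such as the multivariate Student
family \cite{Cad}, where a few remote points can account for much of the
error. In this note we determine how fast these sums obey the law of large
numbers, in terms of the sampling distribution.

Let $d,j\in\N$ and $\alpha>0$, and let $X_1,X_2,\ldots$ be independent
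with common law $\mu$, an arbitrary Borel probability measure on $\R^d$.
For $n>k$ and $i\le n$, let $D^{(k)}_{n,i}$ be the $k$th smallest of the
Euclidean distances $|X_i-X_l|$, $l\le n$, $l\ne i$, counted with
multiplicity. Write $D^{(k)}_n:=D^{(k)}_{n,1}$, and for $n>j$ put
$$
L_n:=\sum_{i=1}^n (D^{(j)}_{n,i})^\alpha,\qquad
S_{n,\alpha}:=n^{\alpha/d}L_n .
$$
The tail of $\mu$ is described by $\bF(t):=P[|X_1|>t]$, by the moments
$M_r:=\E|X_1|^r$, and by $r_c:=\sup\{r\ge0:M_r<\infty\}$. Let $f$ be the
density of the absolutely continuous part of $\mu$, and let $\omega_d$ be
the volume of the unit ball. For $\alpha<d$ set
$$
I_{1-\alpha/d}(f):=\int_{\R^d}f(x)^{1-\alpha/d}dx,\qquad
\gamma:=\omega_d^{-\alpha/d}\,\frac{\Gamma(j+\alpha/d)}{\Gamma(j)} .
$$

Building on \cite{PY03,Wa}, Penrose and Yukich \cite[Theorem 3]{PY} proved
that
\begin{equation}\label{conv}
n^{-1}S_{n,\alpha}\to\gamma I_{1-\alpha/d}(f)
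\end{equation}
in $L^q$, for $q=1$ or $q=2$, provided that $\mu$ has a density,
$\alpha<d/q$, the limit is finite, and
\begin{equation}\label{PYcond}
r_c>q\alpha d/(d-q\alpha).
\end{equation}
These are still the hypotheses used in recent work
\cite[Theorem 6]{Cad}, where rates of convergence are examined by
simulation.

We show that the exponent in (\ref{PYcond}) governs a \emph{rate} of
convergence. For each real $p\in(0,2)$, finiteness of the moment of order
$p\alpha d/(d-p\alpha)$ is necessary and sufficient for the fluctuations
of $S_{n,\alpha}$ to be almost surely $o(n^{1/p})$, with no other
assumption on $\mu$. This is the counterpart of the theorem of
Marcinkiewicz and Zygmund \cite{MZ} on independent sums. We then give a
criterion that applies to all $\alpha>0$ and to normalizations other than
powers of $n$.

\section{Results}

Our first result needs no more notation.

\begin{theo}\label{MZ}
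Let $0<p<2$ and $0<\alpha<d/p$, and put $r:=p\alpha d/(d-p\alpha)$. Let
$q>0$ and $\tau\ge0$. There exist constants $c_n$ such that
$\Delta_n:=n^{-1/p}(S_{n,\alpha}-c_n)$
\begin{itemize}
\item[(i)] tends to zero in probability, if and only if $t^r\bF(t)\to0$ as
$t\to\infty$;
\item[(ii)] tends to zero almost surely, if and only if $M_r<\infty$;
\item[(iii)] tends to zero in $L^q$, if and only if $t^r\bF(t)\to0$ and
$M_{q\alpha}<\infty$;
\item[(iv)] satisfies $\sum_n n^{\tau-1}P[|\Delta_n|>\eps]<\infty$ for all
$\eps>0$, if and only if $M_{(1+\tau)r}<\infty$.
\end{itemize}
In each case one may take $c_n=\E S_{n,\alpha}$ if $p\ge1$, and $c_n=0$ if
$p<1$.
\end{theo}

The case $p=1$ already strengthens the theorem of Penrose and Yukich.

\begin{coro}\label{cor}
Let $0<\alpha<d$, and suppose that
\begin{equation}\label{lor}
\sum_{l\ge0}2^{l\alpha}\bF(2^l)^{1-\alpha/d}<\infty,
\end{equation}
as is the case when $r_c>\alpha d/(d-\alpha)$. Then
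$I_{1-\alpha/d}(f)<\infty$ and (\ref{conv}) holds almost surely. For any
$q>0$, it holds in $L^q$ if and only if $M_{q\alpha}<\infty$.
\end{coro}

For $p>1$ we can center at the limit in (\ref{conv}) if the density is
smooth enough. Write $\jx:=1+|x|$, and let $B(x,t)$ be the closed ball
with center $x$ and radius $t$.

\begin{theo}\label{rate}
Suppose $\mu$ has a density $f>0$, and that for some $\beta,C_0>0$,
\begin{equation}\label{smooth}
\left|\frac{\mu(B(x,t))}{\omega_d t^d f(x)}-1\right|
\le C_0\left(\frac{t}{\jx}\right)^{\beta},
\qquad x\in\R^d,\quad 0<t\le\jx/2 .
\end{equation}
Let $p,\alpha,r$ be as in Theorem \ref{MZ}, with $0<1-1/p<\beta/d$. If
$t^r\bF(t)\to0$, then $I_{1-\alpha/d}(f)<\infty$ and one may take
$c_n=n\gamma I_{1-\alpha/d}(f)$ in Theorem \ref{MZ}. In particular,
$$
n^{-1}S_{n,\alpha}=\gamma I_{1-\alpha/d}(f)+o(n^{1/p-1})
\quad\mbox{almost surely}
$$
if and only if $M_r<\infty$.
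\end{theo}

For other exponents and normalizations the local structure of $\mu$ can
matter, and we need some further definitions. For real $s>1$ let
$$
\rho_s(x):=\min\{t\ge0:\mu(B(x,t))\ge1/s\},
$$
a $1$-Lipschitz function of $x$. For $q\ge0$ let $\psi_q(y):=y^2$ on
$[0,1]$ and $\psi_q(y):=y^q$ on $(1,\infty)$. For $n\ge2$ and $b>0$ put
$$
\Psi_{n,q}(b):=n\int_{\R^d}\psi_q\big(\rho_n(x)^\alpha/b\big)\,\mu(dx).
$$
Call a positive sequence $(b_n)$ a \emph{norming sequence} if
$\sup_{m\le n\le2m}b_m/b_n<\infty$. Nondecreasing sequences and regularly
varying sequences are examples. Convergence in $L^0$ means convergence in
probability.

\begin{theo}\label{gen}
Let $\mu$ and $\alpha>0$ be arbitrary, and let $(b_n)$ be a norming
sequence.

(i) Let $q\ge0$. There exist constants $a_n$ with $(L_n-a_n)/b_n\to0$ in
$L^q$ if and only if $\Psi_{n,q}(b_n)\to0$.

(ii) Let $q\ge1$ and $M_{q\alpha}<\infty$, and put
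$\sigma_n:=\inf\{b>0:\Psi_{n,q}(b)\le1\}$. There are $c>0$ and $n_0$,
depending only on $d,j,\alpha,q$, such that
$$
\|L_n-\E L_n\|_q\ge c\,\sigma_n,\qquad n\ge n_0 .
$$
Conversely, if $\sigma_n=O(b_n)$ then $\|L_n-\E L_n\|_q=O(b_n)$. Thus
$\|L_n-\E L_n\|_q=\Theta(\sigma_n)$ whenever $(\sigma_n)$ is a norming
sequence.

(iii) If $\sum_{l\ge1}\Psi_{2^l,0}(b_{2^l})<\infty$, then there exist
constants $a_n$ with $(L_n-a_n)/b_n\to0$ almost surely.
\end{theo}

The condition $\Psi_{n,0}(b_n)\to0$ is the classical criterion for
$b_n^{-1}\sum_{i\le n}\pm\rho_n(X_i)^\alpha$, with independent fair signs,
to vanish in probability. So $L_n$ obeys the same weak laws as this sum of
independent terms. We now relate the results to earlier work.

\medskip
{\em Remarks.}

(i) {\em Comparison with \cite{PY}.} For $L^2$ convergence,
(\ref{PYcond}) requires $\alpha<d/2$ and $r_c>2\alpha d/(d-2\alpha)$. By
Corollary \ref{cor} it is enough that $\alpha<d$,
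$r_c>\alpha d/(d-\alpha)$ and $M_{2\alpha}<\infty$. Under the stronger
hypothesis, Theorem \ref{MZ} gives
$S_{n,\alpha}-\E S_{n,\alpha}=o(n^{1/2+\eps})$ almost surely for every
$\eps>0$. The partial converse in \cite[Theorem 4]{PY} assumes that
consecutive dyadic shells have comparable mass. Our necessary conditions
need no such assumption, and they apply at the critical moment, a case left
open there.

(ii) {\em Other strong laws.} The almost sure results in \cite{PY,PY13}
concern densities bounded away from zero on a bounded support. For
logarithmic weights, Devroye and Gy\"orfi \cite{DG} characterize $L^1$
consistency and prove a strong law for bounded support. For the traveling
salesman tour, Rhee \cite{Rh} showed that finiteness of $I_{1-1/d}(f)$ and
of the critical moment $M_{d/(d-1)}$ does not imply the strong law, and
gave a stronger condition that does. Sums like (\ref{lor}) appear in
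\cite[Chapter 7]{Yu} and \cite{PY}. Theorem \ref{MZ} shows that for
nearest neighbor sums the critical moment is the right condition once the
mean is subtracted. Part (iv) is the analog of the Baum--Katz theorem
\cite{BK}, and with $\tau=1$ it characterizes complete convergence.

(iii) {\em The range $p<2$.} At almost every $x$ with $f(x)>0$ we have
$n^{1/d}\rho_n(x)\to(\omega_df(x))^{-1/d}$. Unless $\mu$ is singular,
Fatou's lemma therefore gives
$\liminf_n\Psi_{n,0}(n^{1/2-\alpha/d})>0$. By Theorem \ref{gen}, even the
weak law then fails at $p=2$.

(iv) {\em Variances.} For $q=2$, Theorem \ref{gen} states that
$$
\Var(L_n)\ge c\,n\int\rho_n^{2\alpha}\,d\mu,\qquad n\ge n_0,
$$
uniformly in $\mu$. Earlier variance lower bounds for nearest neighbor and
related graphs, such as those in \cite{AB,PY01,PY13,ST}, assume a uniform
or otherwise regular density. Like most of them, ours comes from local
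modifications of the sample. The new step is to find such modifications
for an arbitrary measure. The function $\rho_n$ is familiar from geometric
inference \cite{CCM}.

(v) {\em Power tails.} Suppose $\mu$ has a density lying between two
positive multiples of $\jx^{-d-\nu}$, with $\nu>2\alpha$. Then $\rho_n(x)$
has order $\min(\jx,(nf(x))^{-1/d})$. Put $\theta:=\alpha/d+\alpha/\nu$.
By Theorem \ref{gen}, $\Var(S_{n,\alpha})$ has order $n$, $n\log n$ or
$n^{2\theta}$ according as $\theta<1/2$, $\theta=1/2$ or $\theta>1/2$.
Student densities satisfy (\ref{smooth}) with $\beta=2$, by Taylor's
theorem, so for them Theorem \ref{rate} covers all $p\in(1,2)$ when
$d\le4$.

(vi) {\em Fractal distributions.} Suppose $\mu(B(x,t))$ has order $t^s$
for some $s>0$, uniformly for $x$ in the support and $t\le1$. The Cantor
distribution, studied in \cite{Sh} and mentioned in \cite{PY}, is an
example. Then $\rho_n$ has order $n^{-1/s}$ on the support, so
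$\|L_n-\E L_n\|_q=\Theta(n^{1/2-\alpha/s})$ for all $\alpha>0$ and
$q\ge1$. Since $P[D_n^{(j)}\ge\rho_n(X_1)]\ge(1-1/n)^{n-1}$, we have
$\E L_n\ge cn^{1-\alpha/s}$. Theorem \ref{gen}(iii) with
$b_n=n^{1-\alpha/s}$ now gives $L_n/\E L_n\to1$ almost surely.

\section{Proofs}

The letters $c$ and $C$ stand for positive finite constants, not
necessarily the same at each appearance. In Lemmas
\ref{cones}--\ref{lower} they depend at most on $d,j,\alpha,q$. We often
use the following bound for a binomial variable $Y$ with parameters $N$
and $\pi$:
\begin{equation}\label{bin}
P[Y<k]\le2^k\,\E2^{-Y}\le2^ke^{-N\pi/2}.
\end{equation}
We also use the fact that $D^{(k)}_{n,i}$ is nondecreasing in $k$ and
nonincreasing in $n$, and that
\begin{equation}\label{crude}
D^{(k)}_n\le2\max_{i\le k+1}|X_i| .
\end{equation}

Theorems \ref{MZ} and \ref{gen} rest on four lemmas. The first is the
well-known cone argument of \cite{Sto,BB}.

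\begin{lemm}\label{cones}
There is $\kappa=\kappa(d)$ such that the following hold for all
$u\in\R^d$.

(a) Among any $n>j$ points $x_1,\ldots,x_n$, at most $j\kappa$ are
strictly closer to $u$ than to their $j$th nearest neighbor.

(b) For every probability measure $\mu'$ and every $a>0$,
$$\mu'\{z:\mu'(B(z,|z-u|))\le a\}\le\kappa a.$$
\end{lemm}

{\em Proof.} Cover $\R^d$ by $\kappa$ closed cones with apex $u$ and
angular diameter at most $\pi/3$. If $y,z$ lie in one cone and
$|y-u|\le|z-u|$, then $y\in B(z,|z-u|)$. So a cone cannot hold $j+1$ of
the points counted in (a), as one sees by taking $z$ to be the farthest of
them from $u$. For (b), let $E$ be the part of the set in question that
lies in one cone. Then $\mu'(E\cap B(u,|z-u|))\le a$ for each $z\in E$,
and hence $\mu'(E)\le a$. \qed

The next proof starts with the standard device of deleting one point at a
time and applying a martingale inequality; see \cite{Ste,DG}.

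\begin{lemm}\label{mom}
Let $\phi:[0,\infty)\to[0,\infty)$ be nondecreasing, let $q>1$, and let
$N>k\ge j+\lceil q\rceil$. Put $T_n:=\sum_{i\le n}\phi(D^{(j)}_{n,i})$ and
$v_s:=N\,\E[\phi(D^{(k)}_N)^s]$, and assume $v_q<\infty$. Then
\begin{equation}\label{ros}
\E|T_N-\E T_N|^q\le
\begin{cases}
Cv_q, & q\le2,\\
C(v_q+v_2^{q/2}), & q\ge2 .
\end{cases}
\end{equation}
If $k\ge j+1+\lceil q\rceil$, the same bounds hold for
$\E\max_{N\le n\le2N}|T_n-\E T_n|^q$.
\end{lemm}

{\em Proof.} Let $T_{n,l}$ be the corresponding sum for the sample
$X_1,\ldots,X_n$ with $X_l$ deleted, and put $Y_l:=T_N-T_{N,l}$. Order the
neighbors of each $X_i$ by distance, breaking ties by index. Deleting one
of the first $j$ replaces $D^{(j)}_{N,i}$ by $D^{(j+1)}_{N,i}$, and
deleting any other leaves it unchanged. If deleting $X_l$ strictly
increases this distance, the new value exceeds $|X_i-X_l|$. By Lemma
\ref{cones}(a), for given $l$ this happens for at most $j\kappa$ indices
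$i$. The Cauchy--Schwarz inequality gives
$$
\sum_lY_l^2\le(1+j\kappa)(1+j)V,\qquad
V:=\sum_{i\le N}\phi(D^{(j+1)}_{N,i})^2 .
$$
Let $\F_l:=\sigma(X_1,\ldots,X_l)$. As $T_{N,l}$ does not involve $X_l$,
the martingale differences of $T_N$ are
$\E[Y_l|\F_l]-\E[Y_l|\F_{l-1}]$. Burkholder's inequality \cite{Bu} bounds
the $L^q$ norm of their sum by $C$ times the $L^q$ norm of their $\ell^2$
norm. Stein's inequality \cite[Chapter IV, Theorem 8]{Stein} states that
$\|(\sum_l\E[Y_l|\F_l]^2)^{1/2}\|_q\le C\|(\sum_lY_l^2)^{1/2}\|_q$ for any
filtration and any $1<q<\infty$. Therefore
$$
\E|T_N-\E T_N|^q\le C\,\E V^{q/2}.
$$
For $q\le2$ we have $\E V^{q/2}\le v_q$ by subadditivity.

For $q>2$ we use induction on $\lceil\log_2q\rceil$, for all $j$ and
$\phi$ at once. We have $\E V\le v_2$. The induction hypothesis for
$(\phi^2,j+1,q/2)$ bounds $\E|V-\E V|^{q/2}$ by $Cv_q$ if $q\le4$, and by
$C(v_q+v_4^{q/4})$ if $q>4$. In the latter case write
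$4=2\theta+q(1-\theta)$. By H\"older's inequality,
$$
v_4^{q/4}\le(v_2^{q/2})^{\theta/2}\,v_q^{1-\theta/2}\le v_2^{q/2}+v_q .
$$
This proves (\ref{ros}).

For the maximal inequality, let $\G_n$ be generated by the empirical
measure of $X_1,\ldots,X_n$ together with $X_{n+1},X_{n+2},\ldots$. Put
$T_n^+:=\sum_{i\le n}\phi(D^{(j+1)}_{n,i})$ and $R_n:=jT_n^+-(j+1)T_n$.
By exchangeability and the description of deletions above,
$$
\E[T_{n-1}|\G_n]=\frac1n\sum_{l\le n}T_{n,l}
=\frac{jT_n^++(n-1-j)T_n}{n}=T_n+\frac{R_n}{n}.
$$
Hence
$$
T_n-\E T_n-\sum_{l=n+1}^{2N}\frac{R_l-\E R_l}{l},\qquad N\le n\le2N,
$$
is a reverse martingale. Doob's inequality and
$\sum_{l=N+1}^{2N}1/l\le1$ yield
$$
\Big\|\max_{N\le n\le2N}|T_n-\E T_n|\Big\|_q\le
C\max_{N\le n\le2N}\big(\|T_n-\E T_n\|_q+\|T_n^+-\E T_n^+\|_q\big).
$$
Now apply (\ref{ros}) with $j$ and with $j+1$, noting that
$n\E[\phi(D^{(k)}_n)^s]\le2v_s$ for $N\le n\le2N$. \qed

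We shall center at the truncated means
$e_n(b):=n\,\E\min((D^{(j)}_n)^\alpha,b)$.

\begin{lemm}\label{trunc}
Let $q\ge0$ and $k\ge j+1+\lceil\max(q,2)\rceil$.

(a) Let $b_n>0$ and $W_n:=n\,\E\psi_q((D^{(k)}_n)^\alpha/b_n)$. If
$W_n\to0$, then $(L_n-e_n(b_n))/b_n\to0$ in $L^q$. If $q\ge1$ and
$W_n=O(1)$, then $\|L_n-\E L_n\|_q=O(b_n)$.

(b) Let $q\ge2$, $N>k$, $b>0$ and
$w_s:=N\,\E[\min(1,(D^{(k)}_N)^\alpha/b)^s]$. For $0<\eps\le1$,
$$
P\Big[\max_{N\le n\le2N}|L_n-e_n(b)|>\eps b\Big]
\le C\eps^{-q}(w_q+w_2^{q/2}).
$$
Also, $0\le e_n(b')-e_n(b)\le2b'w_q$ for $b'\ge b$ and $N\le n\le2N$.
\end{lemm}

{\em Proof.} (a) Write $L_n=T+T'$, where $T$ is formed with the weight
$\min(t^\alpha,b_n)$ and $T'$ with the weight $(t^\alpha-b_n)_+$. For the
first weight, $v_s\le b_n^sW_n$ for all $s\ge2$. With $q':=\max(q,2)$,
Lemma \ref{mom} gives
$$
\E|T-e_n(b_n)|^{q'}\le Cb_n^{q'}(W_n+W_n^{q'/2}).
$$
Next, $P[T'\ne0]\le W_n$, which settles the case $q=0$. For the second
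weight, $v_s\le b_n^sW_n$ for $0<s\le q$. If $0<q\le1$, subadditivity
gives $\E[(T')^q]\le b_n^qW_n$. If $q>1$, then $\E T'\le b_nW_n$, and
Lemma \ref{mom} gives $\E|T'-\E T'|^q\le Cb_n^q(W_n+W_n^{q/2})$. Both
assertions follow.

(b) Form $T_n$ with the weight $\min(t^\alpha,b)$. If $L_n\ne T_n$ for
some $n\in[N,2N]$, then $(D^{(j)}_{\max(N,i),i})^\alpha>b$ for some
$i\le2N$. This has probability at most
$2NP[(D^{(k)}_N)^\alpha>b]\le2w_q$. The first claim now follows from Lemma
\ref{mom} and Markov's inequality. The second holds because
$e_n(b')-e_n(b)\le nb'P[(D^{(j)}_n)^\alpha>b]$. \qed

The fourth lemma is the lower bound. Inserting a point adds a term to
$L_n$ but may shorten other distances, and the two effects can cancel. We
show that, whatever $\mu$ may be, there are enough locations where with
probability bounded below an inserted point is isolated and shortens no
other distance.

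\begin{lemm}\label{lower}
There are $c_*>0$ and $n_0$, depending only on $d,j,\alpha$, such that for
all $\mu$, all $n\ge n_0$, all $a\in\R$ and all $b>0$:

(a) $P[|L_n-a|\ge c_*b]\ge c_*\min(1,\,n\mu\{\rho_n^\alpha\ge b\})$;

(b) if $\Psi_{n,0}(b)\ge1$, then $P[|L_n-a|\ge c_*b]\ge c_*$.
\end{lemm}

{\em Proof.} We use a constant $C_1=C_1(d)$ from Step 1 and a constant
$H=H(d,j)\ge1$ fixed in Step 3. Given these, choose a power of two
$K\ge4$ so large that
\begin{equation}\label{AK}
A:=C_1H\log_2K+H+1\quad\mbox{satisfies}\quad A(3/K)^{2\alpha}\le1/4 .
\end{equation}
Let $n\ge6A$, and put $\lambda:=n\mu$ and $\rho:=\rho_{n/H}$. Thus
$\rho(x)\le t$ if and only if $\lambda(B(x,t))\ge H$. Since
$\rho\ge\rho_n$, it suffices to prove the lemma with $\rho$ in place of
$\rho_n$.

\smallskip
{\em Step 1: a region to be kept empty.} Fix $u$ with $\rho(u)>0$. Call a
point $w$ \emph{heavy} if $\rho(w)\le|w-u|/3$. Let $\Pi(u)$ be the union
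of the balls $B(w,|w-u|/3)$ over all heavy $w$, and set
$$
Z(u):=\{z:\lambda(B(z,|z-u|))\le A\}\setminus\Pi(u),\qquad
Z'(u):=Z(u)\setminus B(u,K\rho(u)).
$$
No point of $Z(u)$ is heavy.

If $w$ is heavy, then $B(u,4|w-u|/3)$ has $\lambda$-measure at least $H$,
so $|w-u|\ge3\rho(u)/4$. Hence every point of $\Pi(u)$ is at distance at
least $\rho(u)/2$ from $u$. Moreover, if $|z-u|<\rho(u)/2$ then
$\lambda(B(z,|z-u|))\le\lambda(B(u,2|z-u|))<H\le A$. Thus
\begin{equation}\label{iso}
\{z:|z-u|<\rho(u)/2\}\subset Z(u).
\end{equation}

For $0\le l\le\log_2K$, the shell
$\{z:2^{l-1}\rho(u)<|z-u|\le2^l\rho(u)\}$ can be divided into $C(d)$
pieces of diameter at most $2^{l-1}\rho(u)/3$. A piece containing a point
$z\in Z(u)$ lies in $B(z,|z-u|/3)$, so it has $\lambda$-measure less than
$H$. Also $\lambda(B(u,\rho(u)/2))<H$. Therefore, for a suitable
$C_1(d)$,
$$
\lambda\big(Z(u)\cap B(u,K\rho(u))\big)\le C_1H\log_2K .
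$$

Call $u$ \emph{good} if $\lambda(Z'(u))\le1$, and \emph{bad} otherwise.
For good $u$ we have $\lambda(Z(u))\le A-H$, and we claim that
\begin{equation}\label{safe}
\lambda\big(B(z,|z-u|)\setminus Z(u)\big)\ge H
\quad\mbox{for all }z\notin Z(u).
\end{equation}
This is clear if $\lambda(B(z,|z-u|))>A$. Otherwise $z\in B(w,|w-u|/3)$
for some heavy $w$. This ball has $\lambda$-measure at least $H$ and is
disjoint from $Z(u)$. Its diameter is $2|w-u|/3\le|z-u|$, so it lies in
$B(z,|z-u|)$, and (\ref{safe}) follows.

\smallskip
{\em Step 2: there are enough good points.} Put
$$
t_0:=\min\{t\ge0:\mu\{\rho>t\}\le1/2\},\qquad
t_1:=\min\{t\ge0:\lambda\{\rho>t\}\le1\}.
$$
Then $t_0\le t_1$, the number $t_0$ is a median of $\rho$, and
$\lambda\{\rho\ge t_1\}\ge1$. Let $G$ be the set of good $u$ with
$\rho(u)\ge t_0$, and let $h:=\min(1,\rho^{2\alpha}/b^2)$. We show that
\begin{align}
\lambda(G\cap\{\rho^\alpha\ge b\})
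&\ge\min(1,\lambda\{\rho^\alpha\ge b\}),\label{G1}\\
\int_Gh\,d\lambda&\ge\frac14\min\Big(1,\int h\,d\lambda\Big).\label{G2}
\end{align}
Every $z\in Z'(u)$ satisfies $\rho(z)>|z-u|/3>K\rho(u)/3$. So a bad point
$u$ has $K\rho(u)/3<t_1$. Consequently $G$ contains every $u$ with
$\rho(u)>0$ and $\rho(u)\ge t_1$. This gives (\ref{G1}), and also
(\ref{G2}) when $t_1^\alpha\ge b$.

Suppose that $t_1^\alpha<b$. For bad $u$ and $z\in Z'(u)$ we have
$\rho(u)\le(3/K)\min(\rho(z),t_1)$, and so $h(u)\le(3/K)^{2\alpha}h(z)$.
For fixed $z$, the set $\{u:\lambda(B(z,|z-u|))\le A\}$ is a union of
concentric balls of $\lambda$-measure at most $A$, so its own measure is
at most $A$. Since $\lambda(Z'(u))>1$ for bad $u$, Fubini's theorem and
(\ref{AK}) give
$$
\int_{\rm bad}h\,d\lambda
\le(3/K)^{2\alpha}\int_{\rm bad}\int_{Z'(u)}h(z)\,\lambda(dz)\lambda(du)
\le\frac14\int h\,d\lambda .
$$
Also $\int_{\{\rho<t_0\}}h\,d\lambda\le\frac12\int h\,d\lambda$, because
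$h$ is a nondecreasing function of $\rho$ and $t_0$ is a median. As $h$
vanishes where $\rho$ does, (\ref{G2}) follows.

\smallskip
{\em Step 3: active indices.} Let $m:=\lfloor n/2\rfloor$. Take
independent points $U_1,V_1,\ldots,U_m,V_m$ and $X_{m+1},\ldots,X_n$ with
law $\mu$, and call the last $n-m$ of them \emph{base points}. Say that
$i\le m$ is \emph{active} if $U_i\in G$ and
\begin{itemize}
\item[(A1)] none of the other $n+m-1$ points lies in $Z(U_i)$;
\item[(A2)] for each of these other points $z$, the ball $B(z,|z-U_i|)$
contains at least $j$ base points with index different from that of $z$;
\item[(A3)] the ball $B(V_i,\rho(U_i)/4)$ contains at least $j$ base
points.
\end{itemize}
We claim that
\begin{equation}\label{act}
P[i\mbox{ is active}\mid U_i=u]\ge c_0:=e^{-4A}/6,\qquad u\in G .
\end{equation}
Given $U_i=u$, condition (A1) has probability at least
$(1-A/n)^{2n}\ge e^{-4A}$. Given (A1) as well, the other points are
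independent with law $\mu':=\mu(\,\cdot\mid\R^d\setminus Z(u))$. We work
under this conditioning.

By (\ref{safe}), $n\mu'(B(z,|z-u|))\ge H$ for all $z\notin Z(u)$. Apart
from any given point there are at least $n/3$ base points. By (\ref{bin})
and Lemma \ref{cones}(b), the probability that (A2) fails is at most
\begin{equation}\label{err}
2^{j+1}n\int e^{-n\mu'(B(z,|z-u|))/6}\,\mu'(dz)
\le2^{j+1}\kappa\sum_{l\ge0}2^{l+1}He^{-2^lH/6}.
\end{equation}

For (A3), partition $\R^d$ into a grid of cubes of diameter $\rho(u)/4$.
At most $C_2=C_2(d)$ cubes are within distance $\rho(u)$ of a given cube.
If $\rho(v)\le\rho(u)$, then $B(v,\rho(u))$ meets a cube of
$\lambda$-measure at least $H/C_2$, and there are at most $C_2n/H$ such
cubes. So the set $\{\rho\le\rho(u)\}$ is covered by at most $C_2^2n/H$
cubes. Since $\rho(u)\ge t_0$, their union has $\mu'$-measure at least
$1/2-A/n\ge1/3$. The probability that a cube $Q$ contains $V_i$ and fewer
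than $j$ base points is at most
$2^j\mu'(Q)e^{-n\mu'(Q)/4}\le2^{j+2}/n$. Hence (A3) has probability at
least $1/3-2^{j+2}C_2^2/H$.

Fix $H=H(d,j)$ so that $2^{j+2}C_2^2/H$ and the right side of (\ref{err})
are each at most $1/12$. Then (\ref{act}) holds.

\smallskip
{\em Step 4: random signs.} Let $\zeta_1,\ldots,\zeta_m$ be independent
fair signs, independent of the points. Put $X_i:=U_i$ if $\zeta_i=1$ and
$X_i:=V_i$ otherwise. Then $X_1,\ldots,X_n$ are independent with law
$\mu$.

Let $i$ be active, fix the other signs arbitrarily, and let $L^-$ be the
sum for the sample without $X_i$. By (A2), inserting $U_i$ changes none of
the existing terms. By (A1) and (\ref{iso}), it adds a term of size at
least $(\rho(U_i)/2)^\alpha$. By (A3), inserting $V_i$ instead gives a sum
of at most $L^-+(\rho(U_i)/4)^\alpha$. So switching $\zeta_i$ from $-1$
to $1$ raises $L_n$ by at least $2c_1\rho(U_i)^\alpha$, where
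$c_1:=(2^{-\alpha}-4^{-\alpha})/2$. Set
$$
W:=c_1\sum_{i\ {\rm active}}\zeta_i\rho(U_i)^\alpha,\qquad
\Sigma:=c_1\Big(\sum_{i\ {\rm active}}\rho(U_i)^{2\alpha}\Big)^{1/2}.
$$

Condition on all $n+m$ points and on the signs of the inactive indices.
Both $W$ and $L_n-W$ are then nondecreasing in the remaining signs. The
variable $W$ is symmetric, with variance $\Sigma^2$ and fourth moment at
most $3\Sigma^4$. By the Paley--Zygmund inequality, each of the events
$\{W\ge\Sigma/2\}$ and $\{W\le-\Sigma/2\}$ has conditional probability at
least $3/32$. One of the events $\{L_n-W\ge a\}$ and $\{L_n-W\le a\}$ has
conditional probability at least $1/2$. Under a product measure, two
increasing events, or two decreasing events, are nonnegatively correlated
\cite{Ha}. Therefore
\begin{equation}\label{anti}
P\big[|L_n-a|\ge\Sigma/2\ \big|\ \mbox{the $n+m$ points}\big]\ge3/64 .
\end{equation}

It remains to bound $\Sigma$ from below. For measurable $g$ with
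$0\le g\le h\ind_G$, put
$$
Y:=\sum_{i\ {\rm active}}g(U_i),\qquad
y:=m\int g\,d\mu\ge\frac13\int g\,d\lambda .
$$
Then $\Sigma^2\ge c_1^2b^2Y$. We have $\E Y\ge c_0y$ by (\ref{act}), while
$\E Y^2\le\E(\sum_{i\le m}g(U_i))^2\le y+y^2$. The Paley--Zygmund
inequality gives
\begin{equation}\label{PZ}
P[Y\ge c_0y/2]\ge\frac{c_0^2\,y}{4(1+y)} .
\end{equation}
For (a), let $g$ be the indicator of $G\cap\{\rho^\alpha\ge b\}$. Then
$Y>0$ implies $Y\ge1$, so (\ref{G1}), (\ref{anti}) and (\ref{PZ}) give the
result. For (b), let $g=h\ind_G$. Then $y\ge1/12$ by (\ref{G2}), and again
(\ref{anti}) and (\ref{PZ}) apply. \qed

{\em Proof of Theorem \ref{MZ}.} Put $b_n:=n^{\alpha/r}$. Since
$\alpha/r=1/p-\alpha/d$, we have $n^{-1/p}S_{n,\alpha}=L_n/b_n$.

\smallskip
{\em Sufficiency.} First we note that for any $\mu$, any $n>k$ and any
$t,R>0$,
\begin{equation}\label{pack}
P[D^{(k)}_n>t]\le C\bF(R)+Cn^{-1}(R/t)^d,
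\end{equation}
with $C=C(d,k)$. For $R\le t/2$ this follows from (\ref{crude}). For
$R>t/2$, cover $B(0,R)$ by $C(R/t)^d$ sets of diameter at most $t$. Each
contains at most $k$ points $X_i$ with $D^{(k)}_{n,i}>t$, and
(\ref{pack}) follows by exchangeability.

Each of the four conditions implies $t^r\bF(t)\to0$, which we now assume.
In particular $\bF(R)\le CR^{-r}$. Taking $t=y^{1/\alpha}n^{1/r}$ and
$R=y^{p/r}n^{1/r}$ in (\ref{pack}) gives
$$
nP[(D^{(k)}_n)^\alpha>yb_n]\le Cy^{-p},\qquad y>0 .
$$
Hence, for each $k$ and each $s>p$, the sequence
$$
w_s(n):=n\,\E[\min(1,(D^{(k)}_n)^\alpha/b_n)^s]
$$
is bounded. Fix $Q>2$ with $Q\alpha>(1+\tau)r$, taking $\tau=0$ for parts
(i)--(iii). By (\ref{crude}), $w_Q(n)\le Cu(n)$, where
$$
u(n):=n\,\E[\min(1,|X_1|^\alpha/b_n)^Q]
=\int_0^1Q\alpha\,y^{Q\alpha-1}\,n\bF(yn^{1/r})\,dy .
$$
By dominated convergence $u(n)\to0$. For $p<s<Q$, H\"older's inequality
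between the exponents $(p+s)/2$ and $Q$ gives
\begin{equation}\label{interp}
w_s(n)\le Cu(n)^{\theta(s)}\to0,
\end{equation}
where $\theta(s)>0$ does not depend on $k$.

Taking $s=2$, we obtain (i) from Lemma \ref{trunc}(a) with $q=0$, the
centering for $L_n$ being $e_n(b_n)$. For (iii), the quantity $W_n$ of
that lemma satisfies
$$
W_n\le w_2(n)+Cn^{1-q\alpha/r}\,
\E\big[|X_1|^{q\alpha};\,2|X_1|>n^{1/r}\big],
$$
by (\ref{crude}). If $q\alpha\ge r$, the last term tends to zero because
$M_{q\alpha}<\infty$. If $q\alpha<r$, it does so because
$\bF(t)=o(t^{-r})$ implies
$\E[|X_1|^{q\alpha};|X_1|>t]=o(t^{q\alpha-r})$. This proves sufficiency
in (iii).

For (ii) and (iv), apply Lemma \ref{trunc}(b) with $b=b_N$ and with
exponent $q':=\max(Q,2/\theta(2))$. By (\ref{interp}),
$w_{q'}(N)+w_2(N)^{q'/2}\le Cu(N)$. So for each $\eps>0$ and all large
$N$,
$$
P\Big[\max_{N\le n\le2N}|L_n-e_n(b_n)|/b_n>\eps\Big]\le C(\eps)u(N).
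$$
Summing two geometric series, we have
$$
\sum_{l\ge0}2^{l\tau}u(2^l)
=\E\sum_{l\ge0}2^{l(1+\tau)}\min(1,2^{-l/r}|X_1|)^{Q\alpha}
\le C(1+M_{(1+\tau)r}).
$$
This gives (iv). With $\tau=0$ and the Borel--Cantelli lemma, it gives
(ii).

It remains to change the centering. If $p<1$, then
$e_n(b_n)/b_n\le w_1(n)\to0$ by (\ref{interp}). If $p\ge1$, then
$r>\alpha$, so $M_\alpha<\infty$. The case $q=1$ of (iii) then shows that
$\E L_n-e_n(b_n)=o(b_n)$.

\smallskip
{\em Necessity.} If $n\bF(t)<1$ and $|x|>2t$, then $\mu(B(x,t))<1/n$, so
$\rho_n(x)>t$. Lemma \ref{lower}(a) therefore gives
\begin{equation}\label{jump}
\inf_aP[|L_n-a|\ge c_*t^\alpha]\ge c_*n\bF(2t)
\quad\mbox{whenever }n\ge n_0,\ n\bF(t)<1 .
\end{equation}

Suppose that $t^r\bF(t)$ does not tend to zero. Put
$g_l:=2^{lr}\bF(2^l)$, so that for some $\delta>0$ we have $g_l\ge\delta$
infinitely often. Then infinitely many $l$ satisfy both $g_l\ge\delta$ and
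$g_{l-1}\le2g_l$. Indeed, if no $l>l_0$ did, then $g_l\ge\delta$ would
imply $g_{l_0}\ge2^{l-l_0}\delta$, which is false for large $l$.

Take a large such $l$, put $t:=2^{l-1}$, and let $n$ satisfy
$1/2\le n\bF(t)<1$. Then $n\bF(2t)\ge2^{-r-2}$, and
$n<1/\bF(2t)\le(2t)^r/\delta$. By (\ref{jump}), there is an $\eps>0$ such
that for arbitrarily large real $N$,
$$
\inf_aP[|L_n-a|>\eps b_n]\ge\eps\quad\mbox{for all }n\in[N,2N).
$$
This excludes convergence in probability, and also convergence of the
series in (iv). So in all four parts it is necessary that
$t^r\bF(t)\to0$, and we assume this from now on. In particular, (i) is
proved.

For (iii), note that $D^{(j)}_n\ge|X_1|-\max_{2\le i\le n}|X_i|$.
Conditioning on $X_2,\ldots,X_n$ shows that $\E L_n^q<\infty$ forces
$M_{q\alpha}<\infty$.

For (iv), use (\ref{jump}) with $t=n^{1/r}$ and $n$ large. It gives
$\sum_nn^\tau\bF(2n^{1/r})<\infty$, which is equivalent to
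$M_{(1+\tau)r}<\infty$.

For (ii), suppose that $(L_n-a_n)/b_n\to0$ almost surely. Then
$$
L_{n+1}-L_n=a_{n+1}-a_n+o(b_n)\quad\mbox{almost surely.}
$$
The left side is at most $(D^{(j)}_{n+1,n+1})^\alpha$, and these variables
are tight by (\ref{crude}). Hence $\limsup(a_{n+1}-a_n)/b_n\le0$, and so
\begin{equation}\label{nojump}
\limsup_n\,(L_{n+1}-L_n)/b_n\le0\quad\mbox{almost surely.}
\end{equation}
Let $E_n$ be the event that $\max_{i\le n}|X_i|\le n^{1/r}$ and
$|X_{n+1}|>3n^{1/r}$. On $E_n$ the new point changes no existing distance,
so $L_{n+1}-L_n\ge b_n$. With $\pi_n:=\bF(3n^{1/r})$ we have
$P[E_n]=(1-o(1))\pi_n$, and $P[E_n\cap E_m]\le\pi_n\pi_m$ for $m\ne n$.
If $M_r=\infty$, then $\sum\pi_n=\infty$, and the Kochen--Stone lemma
\cite{KS} gives
$$
P[E_n\mbox{ infinitely often}]\ge\limsup_N
\frac{(\sum_{n\le N}P[E_n])^2}{\sum_{m,n\le N}P[E_m\cap E_n]}=1 .
$$
This contradicts (\ref{nojump}). \qed

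{\em Proof of Corollary \ref{cor}.} Raising the terms of (\ref{lor}) to
the power $d/(d-\alpha)>1$ shows that $M_{\alpha d/(d-\alpha)}<\infty$. By
Theorem \ref{MZ} with $p=1$, we need only find the limit of
\begin{equation}\label{mean}
n^{-1}\E S_{n,\alpha}
=\int_0^\infty\alpha t^{\alpha-1}P[n^{1/d}D^{(j)}_n>t]\,dt .
\end{equation}
For $\mu$-almost every $x$, the ratio $\mu(B(x,t))/(\omega_dt^d)$
converges as $t\downarrow0$. The limit is $f(x)$ on the absolutely
continuous part and $\infty$ on the singular part
\cite[Theorems 7.14 and 7.15]{Ru}. By Poisson approximation of the
binomial law, the probability in (\ref{mean}) tends to
$\int P[\Gamma_j>\omega_dt^df(x)]f(x)dx$, where $\Gamma_j$ is a sum of $j$
independent standard exponential variables. The integral of this limit
against $\alpha t^{\alpha-1}dt$ is $\gamma I_{1-\alpha/d}(f)$.

To dominate the integrand, use (\ref{pack}) with $R=2^l$, where $l\ge0$ is
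the least integer with $\bF(2^l)\le(2^l/t)^d$. This bounds the probability
by $C(2^l/t)^d$. If $l\ge1$ then $(2^{l-1}/t)^d<\bF(2^{l-1})$, so in all
cases
$$
P[n^{1/d}D^{(j)}_n>t]\le C\min(1,t^{-d})
+C\sum_{l\ge0}\min\big(\bF(2^l),(2^l/t)^d\big).
$$
Against $t^{\alpha-1}dt$, the first term is integrable, and the $l$th
summand has integral $C2^{l\alpha}\bF(2^l)^{1-\alpha/d}$. By (\ref{lor}),
dominated convergence applies and the limit is finite. \qed

{\em Proof of Theorem \ref{rate}.} Assume $t^r\bF(t)\to0$. By Theorem
\ref{MZ}, it suffices to show that $I_{1-\alpha/d}(f)<\infty$ and
\begin{equation}\label{bias}
n^{-1}\E S_{n,\alpha}-\gamma I_{1-\alpha/d}(f)=o(n^{1/p-1}).
\end{equation}
Put $m(x):=f(x)\jx^d$, and fix $\delta\in(0,1/2]$ with
$C_0\delta^\beta\le1/2$. By (\ref{smooth}),
$\mu(B(x,\delta\jx))\ge c\,m(x)$. So $m$ is bounded, and
$m(x)\le C\bF(|x|/4)$ for $|x|>2$. Thus
$m(x)\le\eta(\jx)\jx^{-r}$ for a bounded function $\eta$ that vanishes at
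infinity. Choose $\theta$ with
$1-1/p<\theta<\min(\beta/d,1-\alpha/d)$. Since $\alpha/r=1/p-\alpha/d$,
\begin{equation}\label{expo}
r(1-\alpha/d-\theta)<\alpha<r(1-\alpha/d).
\end{equation}
As $f^{1-\alpha/d}=\jx^{\alpha-d}m^{1-\alpha/d}$, the second inequality
shows that $I_{1-\alpha/d}(f)<\infty$.

Condition on $X_1=x$, and write
$$
D:=D^{(j)}_n,\qquad U:=\mu(B(x,D)),\qquad
\tilde D:=\big(U/(\omega_df(x))\big)^{1/d}.
$$
Then $U$ is distributed as the $j$th smallest of $n-1$ independent uniform
variables, so $\E U^s=\Gamma(j+s)\Gamma(n)/(\Gamma(j)\Gamma(n+s))$ for
$s>0$. In particular, uniformly in $x$,
\begin{equation}\label{tilde}
n^{\alpha/d}\,\E\tilde D^\alpha=\gamma f(x)^{-\alpha/d}(1+O(1/n)).
\end{equation}
Let $\xi$ be the $j$th smallest of $|X_2|,\ldots,|X_n|$, and fix $R$ with
$\bF(R)\le1/2$. We claim that
\begin{equation}\label{diff}
|D^\alpha-\tilde D^\alpha|\le C\tilde D^\alpha\min(1,U/m(x))^\theta
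+C\xi^\alpha\ind\{\xi>R\}.
\end{equation}
If $D\le\delta\jx$, then (\ref{smooth}) gives
$|D^\alpha-\tilde D^\alpha|\le C\tilde D^\alpha(D/\jx)^\beta$ and
$(D/\jx)^d\le C\min(1,U/m(x))$, and (\ref{diff}) follows. If
$D>\delta\jx$, then $U\ge c\,m(x)$ and $\tilde D\ge c\jx$, and
(\ref{diff}) follows from $D\le|x|+\xi$.

Now $\xi\le\max_{2\le i\le j+1}|X_i|$, while $\xi>R$ requires that fewer
than $j$ of $X_{j+2},\ldots,X_n$ lie in $B(0,R)$. Since $M_\alpha<\infty$,
(\ref{bin}) shows that the last term of (\ref{diff}) has mean
$O(e^{-n/4})$. The mean of the other term is at most
$C(nf(x))^{-\alpha/d}\min(1,(nm(x))^{-\theta})$.

Let $g(y):=y^{1-\alpha/d}\min(1,y^{-\theta})$, an increasing function.
Integrating against $f(x)dx$ and using (\ref{tilde}), we bound the
absolute value of the left side of (\ref{bias}) by $O(1/n)$ plus
\begin{align*}
Cn^{\alpha/d-1}\int_{\R^d}\jx^{\alpha-d}g(nm(x))\,dx
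&\le Cn^{\alpha/d-1}\int_0^\infty t^{\alpha-1}g(n\eta(t)t^{-r})\,dt\\
&=Cn^{1/p-1}\int_0^\infty y^{\alpha-1}g(\eta(n^{1/r}y)y^{-r})\,dy .
\end{align*}
By (\ref{expo}), $y^{\alpha-1}g(y^{-r})$ is integrable on $(0,\infty)$. So
the last integral tends to zero by dominated convergence. \qed

{\em Proof of Theorem \ref{gen}.} Fix $m\ge2$ and choose $R$ with
$\bF(R)<1/m$. Then $|x|-R\le\rho_m(x)\le|x|+\rho_m(0)$. Hence
$\Psi_{m,q}(b)<\infty$ if and only if $M_{q\alpha}<\infty$, where
$M_0=1$. For the upper bounds we may therefore assume that all these
quantities are finite.

Take $k$ as in Lemma \ref{trunc}, let $n>k+1$, and write $D:=D^{(k)}_n$
and $\chi(t):=\psi_q(t^\alpha/b_n)$. Let $m_l:=\lceil2^{-l}n\rceil$ for
$0\le l\le\ell$, where $\ell$ is such that $m_\ell=2$. Given $X_1=x$,
$$
\chi(D)\le\chi(\rho_n(x))
+\sum_{l=1}^{\ell}\chi(\rho_{m_l}(x))\ind\{D>\rho_{m_{l-1}}(x)\}
+\chi(D)\ind\{D>\rho_2(x)\},
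$$
and $P[D>\rho_{m_l}(x)]\le2^k\exp(-2^l/8)$ by (\ref{bin}). Let
$\Lambda:=\sup_{m\le n\le2m}b_m/b_n$, so that $b_{m_l}\le\Lambda^lb_n$.
Since $\psi_q(sy)\le s^{q+2}\psi_q(y)$ for $s\ge1$,
$$
n\int\chi(\rho_{m_l})\,d\mu\le(2\Lambda^{q+2})^l\,\Psi_{m_l,q}(b_{m_l}).
$$
For the final term, use $\chi(t)\le1+t^{q\alpha}/b_n^q$ and
(\ref{crude}). The event $D>\rho_2(X_1)$ requires that fewer than $k$ of
$X_{k+2},\ldots,X_n$ lie in $B(X_1,\rho_2(X_1))$. Given
$X_1,\ldots,X_{k+1}$, this has probability $O(e^{-n/4})$. Moreover
$1/b_n$ grows at most polynomially. Altogether,
\begin{equation}\label{WPsi}
W_n=n\,\E\chi(D)\le C\sum_{l=0}^{\ell}2^{-l}\,\Psi_{m_l,q}(b_{m_l})
+Ce^{-n/5}.
\end{equation}

If $\Psi_{n,q}(b_n)\to0$, then $W_n\to0$ by (\ref{WPsi}), and Lemma
\ref{trunc}(a) gives sufficiency in (i). If $\sigma_n=O(b_n)$, multiply
$(b_n)$ by a constant so that $\Psi_{n,q}(b_n)\le1$ for all $n\ge2$. Then
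$W_n=O(1)$, and the same lemma gives the upper bound in (ii). Under the
hypothesis of (iii), (\ref{WPsi}) with $q=0$ shows that
$\sum_lW_{2^l}<\infty$. Apply Lemma \ref{trunc}(b) with exponent $2$,
$N=2^l$ and $b=b_N$, for which $w_2=W_N$. The Borel--Cantelli lemma gives
(iii), with $a_n:=e_n(b_{2^l})$ for $2^l\le n<2^{l+1}$.

For the lower bounds, let $n\ge n_0$, $a\in\R$, $b>0$ and $\eps\in(0,1)$,
and put $Y:=|L_n-a|/(c_*\eps b)$. We claim that
\begin{equation}\label{low}
P[Y\ge1]<c_*\quad\Longrightarrow\quad
\Psi_{n,q}(b)\le\eps^2+c_*^{-1}\,\E[Y^q;\,Y\ge1].
\end{equation}
Indeed, Lemma \ref{lower}(b) gives $\Psi_{n,0}(\eps b)<1$. So the set
$\{\rho_n^\alpha<\eps b\}$ contributes at most $\eps^2$ to
$\Psi_{n,q}(b)$. Also $n\mu\{\rho_n^\alpha\ge\eps b\}<1$, so Lemma
\ref{lower}(a) yields
$$
n\mu\{\rho_n^\alpha\ge\eps bt\}\le c_*^{-1}P[Y\ge t],\qquad t\ge1 .
$$
Since $\psi_q(y)\le(y/\eps)^q$ for $y\ge\eps$, integrating this tail bound
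gives (\ref{low}).

If $(L_n-a_n)/b_n\to0$ in $L^q$, then (\ref{low}) shows that
$\limsup_n\Psi_{n,q}(b_n)\le\eps^2$ for every $\eps$. This completes (i).
Finally, let $q\ge1$, and take $\eps=1/2$ and $a=\E L_n$. By Markov's
inequality and (\ref{low}), there is $C=C(c_*,q)$ such that
$\Psi_{n,q}(b)\le1$ whenever $b>C\|L_n-\E L_n\|_q$. Hence
$\sigma_n\le C\|L_n-\E L_n\|_q$, which completes (ii). \qed

\begin{thebibliography}{99}

\bibitem{AB} F. Avram and D. Bertsimas (1993). On central limit theorems
in geometrical probability. {\em Ann. Appl. Probab.} {\bf 3}, 1033--1046.

\bibitem{BK} L. E. Baum and M. Katz (1965). Convergence rates in the law
of large numbers. {\em Trans. Amer. Math. Soc.} {\bf 120}, 108--123.

\bibitem{BB} P. J. Bickel and L. Breiman (1983). Sums of functions of
nearest neighbor distances, moment bounds, limit theorems and a goodness
of fit test. {\em Ann. Probab.} {\bf 11}, 185--214.

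\bibitem{Bu} D. L. Burkholder (1966). Martingale transforms. {\em Ann.
Math. Statist.} {\bf 37}, 1494--1504.

\bibitem{Cad} M. S. Cadirci, D. Evans, N. Leonenko, V. Makogin and
O. Seleznjev (2025). Statistical tests based on R\'enyi entropy
estimation. arXiv:2502.08654.

\bibitem{CCM} F. Chazal, D. Cohen-Steiner and Q. M\'erigot (2011).
Geometric inference for probability measures. {\em Found. Comput. Math.}
{\bf 11}, 733--751.

\bibitem{DG} L. Devroye and L. Gy\"orfi (2021). On the consistency of the
Kozachenko--Leonenko entropy estimate. arXiv:2102.12952.

\bibitem{Ha} T. E. Harris (1960). A lower bound for the critical
probability in a certain percolation process. {\em Proc. Cambridge Philos.
Soc.} {\bf 56}, 13--20.

\bibitem{KS} S. Kochen and C. Stone (1964). A note on the Borel--Cantelli
lemma. {\em Illinois J. Math.} {\bf 8}, 248--251.

\bibitem{LPS} N. Leonenko, L. Pronzato and V. Savani (2008). A class of
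R\'enyi information estimators for multidimensional densities. {\em Ann.
Statist.} {\bf 36}, 2153--2182.

\bibitem{MZ} J. Marcinkiewicz and A. Zygmund (1937). Sur les fonctions
ind\'ependantes. {\em Fund. Math.} {\bf 29}, 60--90.

\bibitem{PY01} M. D. Penrose and J. E. Yukich (2001). Central limit
theorems for some graphs in computational geometry. {\em Ann. Appl.
Probab.} {\bf 11}, 1005--1041.

\bibitem{PY03} M. D. Penrose and J. E. Yukich (2003). Weak laws of large
numbers in geometric probability. {\em Ann. Appl. Probab.} {\bf 13},
277--303.

\bibitem{PY} M. D. Penrose and J. E. Yukich (2009). Laws of large numbers
and nearest neighbor distances. arXiv:0911.0331.

\bibitem{PY13} M. D. Penrose and J. E. Yukich (2013). Limit theory for
point processes in manifolds. {\em Ann. Appl. Probab.} {\bf 23},
2161--2211.

\bibitem{Rh} W. T. Rhee (1993). On the stochastic Euclidean travelling
salesperson problem for distributions with unbounded support. {\em Math.
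Oper. Res.} {\bf 18}, 292--299.

\bibitem{Ru} W. Rudin (1987). {\em Real and Complex Analysis}, 3rd ed.
McGraw-Hill, New York.

\bibitem{ST} M. Schulte and V. Trapp (2022). Lower bounds for variances of
Poisson functionals. arXiv:2212.11896.

\bibitem{Sh} N. Shank (2009). Nearest-neighbor graphs on the Cantor set.
{\em Adv. Appl. Probab.} {\bf 41}, 38--62.

\bibitem{Ste} J. M. Steele (1997). {\em Probability Theory and
Combinatorial Optimization}. SIAM, Philadelphia.

\bibitem{Stein} E. M. Stein (1970). {\em Topics in Harmonic Analysis
Related to the Littlewood--Paley Theory}. Princeton University Press.

\bibitem{Sto} C. J. Stone (1977). Consistent nonparametric regression.
{\em Ann. Statist.} {\bf 5}, 595--645.

\bibitem{Wa} A. R. Wade (2007). Explicit laws of large numbers for random
nearest-neighbour-type graphs. {\em Adv. Appl. Probab.} {\bf 39},
326--342.

\bibitem{Yu} J. E. Yukich (1998). {\em Probability Theory of Classical
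Euclidean Optimization Problems}. Lecture Notes in Math. {\bf 1675},
Springer, Berlin.

\end{thebibliography}

\end{document}
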